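# Exact Relaxation Exponents of Gibbs Algorithms for a Normal Model With a Horseshoe Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamura (2025) introduced Gibbs samplers for shrinkage regression that use a latent normal vector with a free variance parameter $d$. We ask how $d$ affects the rate of convergence. We study sparse regression with a Gaussian design, $p/n\to\gamma\in(0,1)$, unknown error variance, and a horseshoe prior whose global scale $\tau$ is fixed and polynomially small in $p$. First, we show that the relaxation time of Hamura's improved sampler is $\tau^{-\rho(d)+o(1)}$, where $\rho(d)=(1-\sqrt d)/(1+\sqrt d)$. The standard blocked sampler has exponent $1$, whereas the best choice of $d$ gives $\sqrt\gamma/(2+\sqrt\gamma)<1/3$. Second, as the main step of the proof, we show that the coordinatewise Gibbs sampler for the coefficients relaxes in a bounded number of sweeps. Neither result restricts the sizes of the signals or truncates the local scales.

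## 1 Introduction

The horseshoe prior of Carvalho, Polson and Scott (2010) is usually fitted by a blocked Gibbs sampler that alternates between the local scales and the remaining parameters. Geometric ergodicity of such samplers was proved, under various conditions, by Johndrow, Orenstein and Bhattacharya (2020), Biswas et al. (2022), Bhattacharya, Khare and Pal (2022), and Hamura (2025). These theorems do not identify how the rate depends on the number $p$ of coefficients, even when the global scale is fixed. They therefore cannot rank the samplers.

Hamura (2025, Section 3) adds a latent vector $\theta$, a copy of the coefficient vector blurred by noise of variance $d\sigma^2$, to make the local scales conditionally independent. Any $d$ below the reciprocal of the largest eigenvalue of $X^\top X$ is allowed. There, $\theta$ is viewed as a source of extra autocorrelation, and an improved sampler, Algorithm 3.3, is proposed to limit this cost. No convergence theorem is given for that sampler, and the choice of $d$ is left open.

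We first show that, with the global scale fixed, $\theta$ can only help the improved sampler, and we find the exact exponent of the gain. For example, let $\tau=1/p$ and $p/n\to1/4$. The standard sampler then has relaxation time $p^{1+o(1)}$, and the improved sampler with the best $d$ has relaxation time $p^{1/5+o(1)}$.

The exponent comes from a one-dimensional bottleneck. The difficulty is to exclude worse bottlenecks involving many coordinates, since $X^\top X-I$ does not tend to zero and the posterior is not log-concave. Our second result does this by proving a dimension-free variance inequality for the posterior. As far as we know, no polynomial lower bound on a spectral gap has been published for horseshoe regression in this regime.

The latent vector is a form of the orthogonal data augmentation of Ghosh and Clyde (2011), and of the Hubbard–Stratonovich decomposition used by Bauerschmidt and Bodineau (2019). The closest quantitative work is Montanari and Wu (2024). For a fixed spike-and-slab prior, they show that the latent vector has a log-concave posterior when $n/p$ exceeds a constant depending on the prior. We allow every limiting ratio $n/p>1$, and our exponent measures a failure of log-concavity. For other samplers under spike-and-slab priors, see Yang, Wainwright and Jordan (2016) and Kumar et al. (2026).

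Section 2 describes the sampler and gives its exponent. Section 3 gives the variance inequality and a comparison valid for all designs. Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 The Sampler With a Latent Normal Vector

### 2.1 The model and an algorithm

Let $X$ be an $n\times p$ matrix with columns $X_1,\dots,X_p$ of unit length, and put $G=X^\top X$. The model is
$$
y\sim {\rm N}_n(X\beta,\sigma^2I),\qquad \beta_k\sim{\rm N}(0,\sigma^2v_k),\qquad v_k=\tau^2\lambda_k^2,\qquad \sigma^2\sim{\rm IG}(a',b'),
$$
where the $\lambda_k$ are independent standard Cauchy variables and $a',b'>0$. The global scale $\tau$ is fixed, and $L=\log(1/\tau)$. Expectations and variances refer to the posterior unless stated otherwise.

For $0<d<1/\|G\|$, put $M=I-dG$ and let
$$
\theta\mid(\lambda,\beta,\sigma^2)\sim{\rm N}_p(M\beta+dX^\top y,\ \sigma^2dM).\tag{2.1}
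$$
This is Hamura's latent vector, written without $G^{-1}$. Completing the square gives
$$
p(\lambda,\beta\mid\theta,\sigma^2)\propto\prod_{k=1}^p\frac{{\rm N}(\theta_k\mid\beta_k,d\sigma^2)\,{\rm N}(\beta_k\mid0,\sigma^2v_k)}{1+\lambda_k^2}.\tag{2.2}
$$
For $d=0$, we set $\theta=\beta$.

**Algorithm 2.1.** One iteration has two steps.

- Draw $\lambda\sim p(\lambda\mid\theta,\sigma^2)$, whose coordinates are independent.
- Draw $\sigma^2\sim p(\sigma^2\mid\lambda)$, then $\beta\sim p(\beta\mid\sigma^2,\lambda)$, and then $\theta$ from (2.1).

For $d>0$, this is Algorithm 3.3 of Hamura (2025) with $\tau$ fixed. For $d=0$, it is the sampler of Johndrow et al. (2020) with $\tau$ fixed.

### 2.2 The relaxation time

The $\lambda$-chain is reversible with nonnegative spectrum. Its $L^2$ convergence rate is $1-1/T_d$, where
$$
T_d=\sup_f\frac{{\rm Var}\,f(\lambda)}{E[{\rm Var}(f(\lambda)\mid\theta,\sigma^2)]}
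$$
and the supremum is over bounded nonconstant $f$ (Liu, Wong and Kong, 1994). We call $T_d$ the relaxation time.

**Proposition 2.1.** *For all $X$, $y$ and $\tau$, the function $d\mapsto T_d$ is nonincreasing on $[0,1/\|G\|)$.*

We let $p\to\infty$ under the following assumptions.

- **(A)** $p/n\to\gamma\in(0,1)$, and $X$ is obtained by normalizing the columns of a matrix of independent ${\rm N}(0,1)$ entries.
- **(B)** $y=X\beta^0+\varepsilon$, where $\varepsilon\sim{\rm N}_n(0,I)$ is independent of $X$. The deterministic vector $\beta^0$ has at most $p^{1-c_0}$ nonzero entries, for some fixed $c_0>0$.
- **(C)** $\tau=p^{-u+o(1)}$ for some $0<u\le1$.

Assumption (C) covers the usual choice of $\tau$ as the proportion of signals up to logarithmic factors (van der Pas, Kleijn and van der Vaart, 2014).

**Theorem 2.1.** *Assume (A)–(C), and let $\rho(d)=(1-\sqrt d)/(1+\sqrt d)$. Then, in probability,*
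$$
\sup_{0\le d<1/\|G\|}\Big|\frac{\log T_d}{\log(1/\tau)}-\rho(d)\Big|\to0.
$$
*In particular,*
$$
T_0=\tau^{-1+o_P(1)}\qquad\text{and}\qquad\inf_dT_d=\tau^{-\sqrt\gamma/(2+\sqrt\gamma)+o_P(1)}.
$$

Thus $d$ should be as large as the design permits. At the ratios $p/n=1/4$ and $3/4$ used in Hamura's simulations, the best exponents are $0.2$ and about $0.30$. With $\tau$ fixed, the sampler of Bhattacharya et al. (2022) and Hamura's first sampler update $\lambda$ given $(\beta,\sigma^2)$ and further latent variables. Their relaxation times are therefore at least $T_0$.

The exponent has an informal explanation. Suppose that $\sigma=1$ and $X_k^\top y\approx\sqrt{2L}$, so that coordinate $k$ is at the detection boundary. Then $\theta_k$ has modes near $d\sqrt{2L}$ and $\sqrt{2L}$. Between them, at $\sqrt{2dL}$, its density is about $\tau^{\rho(d)}$. Under (C), the noise alone produces such coordinates.

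## 3 The Coordinatewise Sampler

### 3.1 A dimension-free spectral gap

Let $K(\sigma^2)\in[1,\infty]$ be the smallest constant such that, for all bounded $F$,
$$
{\rm Var}(F(\beta)\mid\sigma^2)\le K(\sigma^2)\sum_{k=1}^pE[{\rm Var}(F(\beta)\mid\beta_{-k},\sigma^2)\mid\sigma^2].
$$
For given $\sigma^2$, the sampler that redraws a uniformly chosen $\beta_k$ from $p(\beta_k\mid\beta_{-k},\sigma^2)$ has spectral gap $1/\{pK(\sigma^2)\}$. This update can be made exactly: draw $\lambda_k$ given $(\beta_{-k},\sigma^2)$ by the rejection method of Hamura (2025, Proposition 3.2), and then draw $\beta_k$ from a normal distribution.

**Theorem 3.1.** *Assume (A)–(C), and fix $\sigma_0>0$. There is a constant $C$ such that $\sup_{\sigma\ge\sigma_0}K(\sigma^2)\le C$ with probability tending to one.*

Since $K\ge1$, the order is optimal.

### 3.2 A comparison for general designs

The next result links the two samplers. It does not use (A)–(C), and it allows $p>n$. Put $I_k=1(v_k>1/L)$.

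**Proposition 3.1.** *Let $d<1/\|G\|$ lie in a fixed compact subset of $(0,1)$, and let $\tau$ be sufficiently small. The following hold with constants depending only on that subset.*

*(i) For every $\sigma^2$ and every bounded $f(\lambda)$,*
$$
{\rm Var}(f\mid\sigma^2)\le CK(\sigma^2)L^{5/2}\tau^{-\rho(d)}E[{\rm Var}(f\mid\theta,\sigma^2)\mid\sigma^2].
$$
*For $d=0$, the same holds with the factor $CK(\sigma^2)/\tau$.*

*(ii) $T_d\ge cL^{-3/2}\tau^{-\rho(d)}\max_k{\rm Var}(I_k)$.*

## 4 Discussion

The parameter $d$ determines the polynomial order of the relaxation time. The best choice replaces $1/\tau$ by less than its cube root. Theorem 3.1 shows that the remaining polynomial factor is a feature of the blocked update, since coordinatewise updates of $\beta$ avoid it.

Our results have three limitations. They keep $\tau$ fixed, so they do not cover the steps that update $\tau$ or Hamura's working parameter. They concern relaxation times, which control autocorrelations and asymptotic variances, and do not give a sharp burn-in time. Finally, logarithmic factors may matter at moderate $p$.

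# Supplementary Materials

Section S1 contains one-dimensional estimates. Section S2 proves the two propositions. Sections S3 and S4 prove Theorems 3.1 and 2.1, respectively.

Positive constants $C,c$ may change from line to line, and $L$ is always sufficiently large. We use the Efron–Stein inequality, the Gaussian Poincaré inequality, and two other standard facts.

- (Brascamp–Lieb.) A density $e^{-U}$ on an interval, with $U''>0$, satisfies ${\rm Var}\,g\le E[g'^2/U'']$.
- (Holley–Stroock.) Multiplying a density by a function with values in $[c,C]$ changes a weighted Poincaré constant by a factor of at most $C/c$.

## S1 One-Dimensional Estimates

Consider the scalar model
$$
v=\tau^2\lambda^2,\qquad b\mid\lambda\sim{\rm N}(0,v),\qquad x\mid b\sim{\rm N}(b,s),
$$
where $\lambda$ is standard Cauchy and $s$ lies in a compact subset of $(0,\infty)$. Let $m_s$ be the density of $x$, and put
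$$
r=\frac v{s+v},\qquad a=\frac{x^2}{2s},\qquad w_s(x)=(2\pi s)^{1/2}e^am_s(x).
$$
Let $q_h$ be the density of $b$ given $x=h$ when $s=1$. This is an exponential family with natural parameter $h$.

**Lemma S1.1.**

*(i) We have $m_s(x)\asymp e^{-a}+\tau/(1+x^2)$ and $1-C\tau\le w_s(x)\le1+C\tau e^a$. Moreover,*
$$
m_s(x)P(v\le1/L\mid x)\ge ce^{-a},\qquad m_s(x)P(v>1/L\mid x)\ge c\tau/(1+x^2).
$$

*(ii) We have $x^2E[(1-r)^2\mid x]\le CL$ and $a^2{\rm Var}(r\mid x)\le CL^2E[r\mid x]$.*

*(iii) We have $|E[b\mid x]-x|\le C\sqrt L$, ${\rm Var}(b\mid x)\le CL$, and $E[b^2\mid x]\le s+x^2$. If $x^2\le sL$, then $E[b^2\mid x]\le\tau^{1/3}$.*

**Proof.** The calculation is of the kind in van der Pas et al. (2014). By a change of variables, $r\mid x$ has density $e^{ra}k(r)/w_s(x)$ on $(0,1)$, where
$$
k(r)=\frac{\tau}{\pi\sqrt s}\,\frac{r^{-1/2}}{r+(\tau^2/s)(1-r)},\qquad c\tau\le k(r)\le C\tau r^{-3/2}.
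$$
The integral of $k$ is the prior mean of $(1-r)^{1/2}$. It lies in $[1-C\tau,1]$, because the prior mean of $r$ is at most $C\tau$. The region $|\lambda|\le1$ contributes at least $c$ to it. Splitting at $r=1/2$ and using $e^{ra}-1\le rae^{ra}$ on the left part gives
$$
\int_0^1(1-r)^je^{ra}k\,dr\le1+\frac{C\tau e^a}{(1+a)^{j+1}}\quad(j=0,2),\qquad\int_{1/2}^1e^{ra}k\,dr\ge\frac{c\tau e^a}{1+a}.
$$
This proves (i).

If $a\ge2L$, then $\tau e^a\ge e^{a/2}$, so these bounds give $E[(1-r)^2\mid x]\le C/a^2$. This proves (ii) for $a\ge2L$, and (ii) is immediate for $a<2L$.

For (iii), use (ii), the law $b\mid(x,r)\sim{\rm N}(rx,sr)$, and the bound $E[r\mid x]\le C\tau e^a$. $\square$

**Lemma S1.2.** *Let $d$ lie in a compact subset of $(0,1)$, put $\rho=\rho(d)$, and define the density*
$$
\mu_h(x)=m_d(x)\,{\rm N}(h\mid x,1-d)/m_1(h).
$$
*The following hold uniformly in $h\in\mathbb R$.*

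*(i) ${\rm Var}_{\mu_h}g\le CL^{3/2}\tau^{-\rho}\int g'^2\mu_h$ for all bounded smooth $g$.*

*(ii) $\int{\rm Var}\{1(v>1/L)\mid x\}\,\mu_h(x)\,dx\le CL^{3/2}\tau^{\rho}$, where the conditional variance is taken with $s=d$.*

*(iii) ${\rm Var}_{q_h}F\le C\tau^{-1}\int b^2F'(b)^2q_h(b)\,db$ for all bounded even $F$ that are smooth away from zero.*

**Proof.** By symmetry, assume that $h\ge0$.

*Part (i).* By Lemma S1.1 and Holley–Stroock, we may replace $\mu_h$ by the mixture $\omega_0\mu^0+\omega_1\mu^1$ whose two terms are proportional, with a common constant, to
$$
{\rm N}(x\mid h,1-d)\,e^{-x^2/(2d)}\qquad\text{and}\qquad{\rm N}(x\mid h,1-d)\,\tau/(1+x^2).
$$
Here $\mu^0={\rm N}(dh,d(1-d))$ and $(-\log\mu^1)''\ge3/4$. Both components therefore have Poincaré constant at most $4/3$.

We combine them through their overlap $O=\int\min(\omega_0\mu^0,\omega_1\mu^1)$, as in Madras and Randall (2002). Let $g_i=\int g\mu^i$. Integrating $(g_0-g_1)^2\le2(g-g_0)^2+2(g-g_1)^2$ against the minimum gives $O(g_0-g_1)^2\le2\sum_i\omega_i{\rm Var}_{\mu^i}g$. Hence the Poincaré constant of the mixture is at most $C(1+\omega_0\omega_1/O)$.

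Put $H=\sqrt{2L}$ and $x_*=\sqrt dH$. For $|x|\le x_*$, we have $\omega_1\mu^1\le\omega_0\mu^0$. For $|x|>x_*$, we have $\omega_0\mu^0\le(1+2L)\omega_1\mu^1$. Therefore,
$$
\frac O{\omega_0\omega_1}\ge\frac{\max\{\mu^0(|x|>x_*),\ \mu^1(|x|\le x_*)\}}{1+2L}.
$$
If $h\ge H$, the first probability is at least $P\{{\rm N}(dH,d(1-d))>x_*\}$. If $h\le H$, the second is at least $P\{|{\rm N}(H,1-d)|\le x_*\}$, because $1/(1+x^2)$ decreases in $|x|$. Now
$$
\frac{x_*-dH}{\sqrt{d(1-d)}}=\frac{H-x_*}{\sqrt{1-d}}=\sqrt{2\rho L}.
$$
Both normal probabilities are thus at least $cL^{-1/2}\tau^\rho$, which proves (i).

*Part (ii).* The normal mixture representation of $m_d$ gives
$$
m_d(x)P(v\le1/L\mid x)\le Ce^{-x^2/\{2(d+1/L)\}},\qquad m_d(x)P(v>1/L\mid x)\le C\tau\sqrt L.
$$
The conditional variance is at most the geometric mean of the two probabilities with weights $\alpha=\sqrt d/(1+\sqrt d)$ and $1-\alpha$. Put
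$$
\alpha'=\frac1{1-d+(d+1/L)/\alpha}-\frac1L=\frac1{1+\sqrt d}+O(1/L).
$$
A Gaussian integration bounds the integral in (ii) by
$$
C(\tau\sqrt L)^{1-\alpha}e^{-(\alpha'+1/L)h^2/2}/m_1(h).
$$
Lemma S1.1(i) gives $m_1(h)\ge ce^{-\alpha'h^2/2}\tau^{1-\alpha'}/(1+h^2)$. Since $(1+h^2)e^{-h^2/(2L)}\le CL$ and $\tau^{\alpha'-\alpha}\le C\tau^\rho$, part (ii) follows.

*Part (iii).* The prior density of $b$ is comparable to $\ell(b)/\tau$, where $\ell(b)=\log(1+\tau^2/b^2)$ (Carvalho et al., 2010, Theorem 1). We may therefore replace the density of $|b|$ by $q(b)=\ell(b)e^{-(b-h)^2/2}$ on $(0,\infty)$.

Let $b_0=\max(h,\tau)$. The inequality of Muckenhoupt (1972) gives $\int\{F-F(b_0)\}^2q\le4\max(B_+,B_-)\int b^2F'^2q$, where
$$
B_+=\sup_{x>b_0}\int_x^\infty q\int_{b_0}^x\frac1{b^2q},\qquad B_-=\sup_{0<x<b_0}\int_0^xq\int_x^{b_0}\frac1{b^2q}.
$$
For $b\ge\tau$, we have $\ell(b)\asymp\tau^2/b^2$. The Gaussian factor decreases beyond $b_0$, so $B_+\le C$.

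If $h\ge\tau$, then $(h-x)^2\ge(h-b)^2+(b-x)^2$ for $x<b<b_0$. If $h<\tau$, the Gaussian factor is comparable to one on $(0,b_0)$. In both cases,
$$
B_-\le C\sup_{0<x<b_0}\int_0^x\ell\ \int_x^{b_0}\frac{e^{-(b-x)^2/2}}{b^2\ell(b)}\,db.
$$
The range $b\ge\tau$ contributes at most $C/\tau$, since $\int_0^\infty\ell\le C\tau$. The range $b<\tau$ contributes at most $C$, since for $x<\tau$ the two integrals are $O(x\ell(x))$ and $O(1/\{x\ell(x)\})$. $\square$

## S2 Proofs of Propositions 2.1 and 3.1

**Proof of Proposition 2.1.** Let $0<d'<d$ and $\kappa=1/d'-1/d$. Using fresh noise, define $\theta'$ by
$$
\theta'/d'=\theta/d+\kappa\beta+{\rm N}_p(0,\sigma^2\kappa I).
$$
Then $\theta'$ satisfies (2.1) with $d'$ in place of $d$. By (2.2), the law of $(\lambda,\beta)$ given $(\theta,\theta',\sigma^2)$ does not depend on $\theta$. This also holds for $d'=0$ and $\theta'=\beta$. Hence
$$
E{\rm Var}(f\mid\theta',\sigma^2)=E{\rm Var}(f\mid\theta,\theta',\sigma^2)\le E{\rm Var}(f\mid\theta,\sigma^2).\qquad\square
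$$

In the rest of this section and in Section S3, we condition on $\sigma^2$ and divide $y,\beta,\theta$ by $\sigma$. We may thus take $\sigma=1$. Let $\nu$ be the posterior of $\beta$, and put
$$
J=G-I,\qquad h_k=X_k^\top y-(J\beta)_k,\qquad\mathcal E(F)=\sum_kE{\rm Var}(F\mid\beta_{-k}).
$$
The variable $h_k$ depends only on $\beta_{-k}$. Given $\beta_{-k}$, the pair $(\lambda_k,\beta_k)$ follows the scalar posterior with $s=1$ and $x=h_k$. By (2.1), $\theta_k$ then has density $\mu_{h_k}$.

The next proof passes from a coordinatewise inequality to a Poincaré inequality for $\theta$. A related comparison for spin systems appears in *Functional inequalities for spin systems via the Hubbard–Stratonovich transformation* (arXiv:2612.32699).

**Proof of Proposition 3.1.** For independent variables $Z_k$, Bessel's inequality gives
$$
\sum_k{\rm Cov}(f,Z_k)^2\le{\rm Var}(f)\max_k{\rm Var}(Z_k).\tag{S2.1}
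$$

Let $d>0$ and $g(\theta)=E[f\mid\theta]$. Then $\partial_kg=-{\rm Cov}\{f,\theta_k/(d+v_k)\mid\theta\}$. By (S2.1) and Lemma S1.1(ii),
$$
\|\nabla g\|^2\le CL\,{\rm Var}(f\mid\theta).\tag{S2.2}
$$
Put $F(\beta)=E[g\mid\beta]$. The Gaussian Poincaré inequality gives
$$
{\rm Var}\,g\le E\|\nabla g\|^2+K\mathcal E(F).\tag{S2.3}
$$

Fix $k$. Let $z$ be the $k$th column of $M/(1-d)$, and put $\theta^\perp=\theta-\theta_kz$. Given $\beta$, the normal vector $\theta^\perp$ is independent of $\theta_k$, and its law does not involve $\beta_k$. Hence $\theta^\perp$ is independent of $(\beta_k,\theta_k)$ given $\beta_{-k}$.

It follows that $F=E[\tilde g(\theta_k)\mid\beta]$, where $\tilde g(x)=E[g(\theta^\perp+xz)\mid\beta_{-k}]$. By Jensen's inequality and Lemma S1.2(i),
$$
{\rm Var}(F\mid\beta_{-k})\le{\rm Var}_{\mu_{h_k}}\tilde g\le CL^{3/2}\tau^{-\rho}E[(M\nabla g)_k^2\mid\beta_{-k}].
$$
Sum over $k$ and use $\|M\|\le1$. Part (i) for $d>0$ now follows from (S2.2), (S2.3), and ${\rm Var}f=E{\rm Var}(f\mid\theta)+{\rm Var}\,g$.

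For $d=0$, put $F=E[f\mid\beta]$, which is even in each coordinate. Given $\beta$, the variables $\psi_k=\beta_k^2/(2v_k)$ are independent, with densities proportional to $e^{-\psi}/(2\tau^2\psi+\beta_k^2)$. They are stochastically smaller than a standard exponential variable, so
$$
E[\psi_k\mid\beta]\le1,\qquad E[\psi_k^2\mid\beta]\le2.\tag{S2.4}
$$
Since $\beta_k\partial_kF=-2{\rm Cov}(f,\psi_k\mid\beta)$, (S2.1) gives $\sum_k\beta_k^2(\partial_kF)^2\le8{\rm Var}(f\mid\beta)$. By Lemma S1.2(iii), ${\rm Var}F\le CK\tau^{-1}E{\rm Var}(f\mid\beta)$. This completes part (i).

For part (ii), (2.2) and Lemma S1.2(ii) give $E[{\rm Var}(I_k\mid\theta)\mid\beta_{-k}]\le CL^{3/2}\tau^\rho$. Average over $\beta_{-k}$ and $\sigma^2$, and take $f=I_k$ in the definition of $T_d$. $\square$

## S3 Proof of Theorem 3.1

We use the Bochner method of Boudou et al. (2006). Its reduction to a signed two-coordinate estimate was used for binary spins by Wang (2026) and Boban, Li and Oveis Gharan (2026). Bandeira, El Alaoui and Rödder (2026) exploit the fact that nearly frozen spins interact weakly.

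Here the coordinates are unbounded, and the estimate is useful only on a set of high posterior probability. It therefore yields a weak Poincaré inequality in the sense of Röckner and Wang (2001). We remove the error term by a drift argument in the style of Bakry et al. (2008), applied to the chain $\beta\to\theta\to\beta'$.

### S3.1 Concentration and drift

Rescale $\beta^0$ and $\varepsilon$ by $\sigma\ge\sigma_0$ as well, and put
$$
e=X^\top\varepsilon,\qquad\delta=\beta-\beta^0,\qquad\gamma_0=(1-\sqrt\gamma)^2/2,\qquad\eta=\gamma_0/40.
$$
Then $h_k=\beta_k^0+e_k-(J\delta)_k$. Let $A_0=\{k:\beta_k^0\ne0\text{ or }|e_k|>\eta\sqrt L\}$. With probability tending to one, for all $\sigma\ge\sigma_0$ and all index sets $A$,
$$
\gamma_0I\le G\le4I,\qquad\|J_{AA}\|\le C\sqrt{|A|L/p},\qquad\max_k|e_k|\le C\sqrt L,\qquad|A_0|\le p^{1-c}.\tag{S3.1}
$$

To see this, recall that the singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to the whole matrix with $t=\log p$, and to all sets of $m$ columns with $t^2=6m\log p$. The case $m=1$ controls the normalization, and the first two bounds follow. The last two follow from a union bound and Markov's inequality, since $\sigma e_k\sim{\rm N}(0,1)$.

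From now on, we assume (S3.1) and take $p$ large. Let $Q$ be the transition operator of $\beta\to\theta\to\beta'$ with $d=1/5$. It is self-adjoint on $L^2(\nu)$, and $0\le Q\le I$.

**Lemma S3.1.** *There is $\kappa\in(0,1/3)$ such that $R_0=p^{1-3\kappa}$ satisfies $|A_0|\le R_0$ and*
$$
Ee^{\gamma_0\|\delta\|^2/4}\le e^{R_0},\qquad Q\|\delta\|^2\le(1-\gamma_0/5)\|\delta\|^2+R_0.
$$

**Proof.** The density of $\nu$ with respect to the product prior is proportional to $\exp(e^\top\delta-\delta^\top G\delta/2)$. Use $G\ge\gamma_0I$ in the numerator of the expectation and $G\le4I$ in its denominator. This gives
$$
Ee^{\gamma_0\|\delta\|^2/4}\le\prod_k\frac{Z_k(2/\gamma_0)}{Z_k(1/4)},\qquad Z_k(s)=(2\pi s)^{1/2}e^{se_k^2/2}m_s(\beta_k^0+se_k).
$$
For $k\in A_0$, the ratio is at most $e^{CL}$, because $c\tau\le(1+x^2)m_s(x)\le C$. For $k\notin A_0$, we have $Z_k(s)=w_s(se_k)$, so the ratio is at most $1+C\sqrt\tau$. This proves the first bound for small $\kappa$.

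For the second, write $\theta=\beta^0+M\delta+\zeta$, where $\zeta\sim{\rm N}_p(e/5,M/5)$. Let $\Delta_k=E[(\beta_k'-\beta_k^0)^2\mid\theta]$. By Lemma S1.1(iii), for every $k$,
$$
\Delta_k\le(1+\eta)(M\delta)_k^2+C(\zeta_k^2+L).
$$
A better bound holds when $k\notin A_0$ and $|\zeta_k|\le\eta\sqrt L$. If $\theta_k^2\le L/5$, then $\Delta_k\le\tau^{1/3}$. Otherwise $|\zeta_k|\le3\eta|\theta_k|$, and
$$
\Delta_k\le(1+1/L)\theta_k^2\le(1+1/L)(1-3\eta)^{-2}(M\delta)_k^2.
$$
For $k\notin A_0$, a normal tail bound gives $E[(\zeta_k^2+L)1(|\zeta_k|>\eta\sqrt L)]\le\tau^c$. Since $\|M\|\le1-\gamma_0/5$, summing yields
$$
Q\|\delta\|^2\le(1+1/L)(1-3\eta)^{-2}(1-\gamma_0/5)^2\|\delta\|^2+CL|A_0|+Cp\tau^c.
$$
The result follows because $(1-3\eta)^2>1-\gamma_0/5$. $\square$

Put $R_1=p^{1-2\kappa}$, $R_2=p^{1-\kappa}$, and $B(R)=\{\beta:\|\delta\|^2\le R\}$. The lemma implies
$$
\nu(B(R)^c)\le e^{R_0-\gamma_0R/4},\qquad E\|\delta\|^2\le CR_0.\tag{S3.2}
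$$

### S3.2 A two-coordinate inequality

Fix $\Lambda=CL\ge1$ that bounds the variance of every $q_h$. Norms of random variables are $L^2$ norms.

**Lemma S3.2.** *Let $(b_1,b_2)$ have density proportional to $e^{-jb_1b_2}q_{h_1}(b_1)q_{h_2}(b_2)$, where $\chi=|j|\Lambda$ is below a small absolute constant. Put $x_i=b_i-Eb_i$ and $s_i=({\rm Var}(b_i)/\Lambda)^{1/4}$. Then ${\rm Var}(b_i)\le2\Lambda$ and $Ee^{tx_i}\le e^{\Lambda t^2}$ for all $t$.*

*For bounded $f$, let $D_1f=f-E[f\mid b_2]$ and $a_1={\rm Cov}(f,b_1\mid b_2)$, and define $D_2f$ and $a_2$ symmetrically. Then*
$$
E[D_1fD_2f]\ge jE[a_1a_2]-C\chi^2(s_1+s_2)\|D_1f\|\|D_2f\|-C\chi^3(\|D_1f\|^2+\|D_2f\|^2).
$$

**Proof.** The conditional density of $b_1$ is $q_{h_1-jb_2}$, and the mean of $q_h$ is $\Lambda$-Lipschitz in $h$. Hence ${\rm Var}(b_1)\le\Lambda+\chi^2{\rm Var}(b_2)$, and symmetrically. Both variances are finite because $|j|<1$, so both are at most $2\Lambda$.

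Exponential tilting only changes $(h_1,h_2)$. The variance bound therefore holds under every tilt, which gives the bound on $Ee^{tx_i}$. By Cauchy–Schwarz, separating one factor $|x_2|$,
$$
\big\||x_2|^ie^{\Lambda j^2x_2^2}\big\|\le Cs_2\Lambda^{i/2},\qquad i=1,2.\tag{S3.3}
$$

Let $\bar h=h_1-jEb_2$, let $\bar m_t$ be the mean of $q_{\bar h+t}$, and put $\ell_t=q_{\bar h+t}/q_{\bar h}$. Then $\ell_t(b)\ge\exp\{t(b-\bar m_0)-\Lambda t^2/2\}$. Set $t=-jx_2$ and apply Jensen's inequality. This shows that the marginal density of $b_1$ is at least $q_{\bar h}/2$.

Let $f_1(b_1)$ be centered and square integrable, and put $U(t)=\int f_1q_{\bar h+t}$. The derivatives $U'(t)$ and $U''(t)$ are the covariances, under $q_{\bar h+t}$, of $f_1$ with $b-\bar m_t$ and $(b-\bar m_t)^2$. We have $\ell_t^2q_{\bar h}\le e^{\Lambda t^2}q_{\bar h+2t}$ and $|\bar m_{2t}-\bar m_t|\le\Lambda|t|$. Also, every $q_h$ is sub-Gaussian with variance parameter $\Lambda$. Cauchy–Schwarz under $q_{\bar h}$ therefore gives
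$$
|U^{(i)}(t)|\le C\Lambda^{i/2}e^{\Lambda t^2}\|f_1\|,\qquad i=1,2.
$$

Put $\alpha_1=U'(0)$, so that $|\alpha_1|\le C\Lambda^{1/2}\|f_1\|$. Define
$$
\hat f_1=E[f_1\mid b_2]=U(-jx_2),\qquad r_1={\rm Cov}(f_1,b_1\mid b_2)-\alpha_1=U'(-jx_2)-U'(0).
$$
Taylor's formula, (S3.3), and $E\hat f_1=0$ give
$$
\|\hat f_1-U(0)+j\alpha_1x_2\|\le C\chi^2s_2\|f_1\|,\qquad\|\hat f_1\|\le C\chi s_2\|f_1\|,\qquad\|r_1\|\le C\chi\Lambda^{1/2}s_2\|f_1\|.\tag{S3.4}
$$
The symmetric statements hold for centered $f_2(b_2)$.

By the middle bound, the additive functions form a closed subspace of $L^2$. Write $f=Ef+f_1+f_2+f_\perp$, with $f_\perp$ orthogonal to this subspace. Then $D_if=f_\perp+f_i-\hat f_i$. Hence $\|f_i\|\le2\|D_if\|$ and
$$
E[D_1fD_2f]=\|f_\perp\|^2-E[\hat f_1f_2]+E[\hat f_1\hat f_2].
$$
Put $Y=\chi^2(s_1+s_2)\|f_1\|\|f_2\|$. Since $E[x_2f_2]=\alpha_2+Er_2+E[x_2\hat f_2]$, (S3.4) yields
$$
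E[D_1fD_2f]\ge\|f_\perp\|^2+j\alpha_1\alpha_2-CY.\tag{S3.5}
$$

Finally, $a_i=\alpha_i+r_i+z_i$, where $z_1={\rm Cov}(f_\perp,b_1\mid b_2)$ and $z_2$ is defined symmetrically. We have $\|z_i\|\le\Lambda^{1/2}\|f_\perp\|$. Also $Ez_i=0$, because $b_1-E[b_1\mid b_2]$ and its counterpart are additive. Thus
$$
|jE[a_1a_2]-j\alpha_1\alpha_2|\le CY+C\chi(\chi\|f_1\|+\|f_\perp\|)(\chi\|f_2\|+\|f_\perp\|).
$$
The last term is at most $C\chi\|f_\perp\|^2+C\chi^3(\|f_1\|^2+\|f_2\|^2)$. Combining this with (S3.5) proves the lemma for small $\chi$. $\square$

### S3.3 A weak Poincaré inequality

**Lemma S3.3.** *For all bounded $f(\beta)$, we have ${\rm Var}f\le3\mathcal E(f)+e^{-cR_1}\|f\|_\infty^2$.*

**Proof.** Assume that $\|f\|_\infty\le1$.

*Step 1: a Bochner inequality.* Put
$$
D_kf=f-E[f\mid\beta_{-k}],\qquad\Gamma_k={\rm Var}(f\mid\beta_{-k}),\qquad a_k={\rm Cov}(f,\beta_k\mid\beta_{-k}).
$$
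Let $\beta_{-jk}$ omit coordinates $j$ and $k$, and let $\varsigma_{k|j}^2={\rm Var}(\beta_k\mid\beta_{-jk})$. Apply Lemma S3.2 given $\beta_{-jk}$, and use
$$
s_2\|D_1f\|\|D_2f\|\le\Lambda^3s_2^2\|D_1f\|^2+\Lambda^{-3}\|D_2f\|^2
$$
and its symmetric version. By (S3.1), $|J_{jk}|\le\Lambda^{-4}$ and $\sum_kJ_{jk}^2\le9$. Hence $D=\sum_kD_k$ satisfies
$$
\|Df\|^2\ge\mathcal E(f)+E[a^\top Ja]-C\sum_jE\Big[\Gamma_j\Big(\Lambda^{-1}+\Lambda^5\sum_{k\ne j}J_{jk}^2\varsigma_{k|j}\Big)\Big].\tag{S3.6}
$$

Let $\mathcal G$ be the event that $\beta\in B(R_2)$ and $|\beta_j-E[\beta_j\mid\beta_{-jk}]|^2\le R_2$ for all $j\ne k$. By (S3.2) and Lemma S3.2, $\nu(\mathcal G^c)\le e^{-cR_2/L}$.

On $\mathcal G$, the set $A=A_0\cup\{k:|(J\delta)_k|>1\}$ has at most $CR_2$ elements. Always $a_k^2\le\Lambda\Gamma_k$. For $k\notin A$, we have $|h_k|\le\eta\sqrt L+1$, so $a_k^2\le\tau^{1/3}\Gamma_k$. Therefore,
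$$
|a^\top Ja|\le\{\Lambda\|J_{AA}\|+C(\Lambda\tau^{1/3})^{1/2}\}\sum_k\Gamma_k=o(1)\sum_k\Gamma_k.
$$

Next fix $j$, and let $A'=A\cup\{j\}\cup\{k:J_{jk}^2R_2>1\}$, which also has at most $CR_2$ elements. On $\mathcal G$, for $k\notin A'$, we have $|E[h_k\mid\beta_{-jk}]|\le\eta\sqrt L+2$. Also, ${\rm Var}(h_k\mid\beta_{-jk})\le2\Lambda J_{jk}^2$. The law of total variance, Chebyshev's inequality, and Lemma S1.1(iii) give
$$
\varsigma_{k|j}^2\le\tau^{1/3}+2\Lambda^2J_{jk}^2+2\Lambda^3J_{jk}^2\le p^{-c}.
$$
It follows that $\sum_{k\ne j}J_{jk}^2\varsigma_{k|j}\le9p^{-c/2}+(2\Lambda)^{1/2}\|J_{A'A'}\|^2=o(\Lambda^{-5})$ on $\mathcal G$.

Off $\mathcal G$, the integrands in (S3.6) are bounded by a power of $p$. We conclude that
$$
\|Df\|^2\ge\mathcal E(f)/2-\epsilon_p,\qquad\epsilon_p=e^{-cR_2/L}.\tag{S3.7}
$$

*Step 2: a crude inequality.* We claim that
$$
{\rm Var}f\le e^{CR_1}\mathcal E(f)+e^{-cR_1}.\tag{S3.8}
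$$
Take $\beta,\beta'\in B(R_1)$, and obtain $(\omega,\omega')$ by exchanging their first $k-1$ coordinates. Then $\omega,\omega'\in B(2R_1)$. The difference $f(\beta)-f(\beta')$ is the sum over $k$ of $f(\omega)-f(\omega_{-k},\omega_k')$.

The density of $\nu$ is proportional to a product density times $e^{-\delta^\top J\delta/2}$. The exchange therefore changes the density of $\nu\otimes\nu$ by a factor of at most $e^{CR_1}$.

Write $h=h_k(\omega)$ and $h'=h_k(\omega')$, and let $\bar m$ be the mean of $q_h$. By (S3.1) and Lemma S1.1(iii), both $|h'-h|$ and $|\omega_k'-\bar m|$ are at most $C\sqrt{R_1}$. Convexity of the log normalizing constant gives
$$
q_{h'}(\omega_k')/q_h(\omega_k')\le e^{(h'-h)(\omega_k'-\bar m)}\le e^{CR_1}.
$$
Thus the squared $k$th increment, integrated over $B(R_1)^2$ against $\nu\otimes\nu$, is at most $e^{CR_1}E\Gamma_k$. Cauchy–Schwarz and (S3.2) prove (S3.8).

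*Step 3: combining the two.* The semigroup $e^{-tD}$ is Markov, so $f_t=e^{-tD}f$ is bounded by one. By (S3.7),
$$
\frac d{dt}\mathcal E(f_t)=-2\|Df_t\|^2\le-\mathcal E(f_t)+2\epsilon_p.
$$
Hence $\mathcal E(f_t)\le e^{-t}\mathcal E(f)+2\epsilon_p$. Now ${\rm Var}f=2\int_0^p\mathcal E(f_t)\,dt+{\rm Var}f_p$. Applying (S3.8) to $f_p$ gives
$$
{\rm Var}f\le2\mathcal E(f)+4p\epsilon_p+e^{CR_1}\{e^{-p}\mathcal E(f)+2\epsilon_p\}+e^{-cR_1}.
$$
The lemma follows because $R_1=o(R_2/L)$. $\square$

### S3.4 Removing the error term

**Proof of Theorem 3.1.** Let $F$ be bounded and centered. The coordinates of $\beta$ are independent given $\theta$, so the Efron–Stein inequality gives
$$
\|F-QF\|^2\le\langle F,(I-Q)F\rangle=E{\rm Var}(F\mid\theta)\le\sum_kE{\rm Var}(F\mid\theta,\beta_{-k})\le\mathcal E(F).\tag{S3.9}
$$

Let $B_0=B(20R_0/\gamma_0)$, so that $\nu(B_0)\ge1/2$. For $\beta,\beta'\in B_0$,
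$$
\int\frac{p(\theta\mid\beta)^2}{p(\theta\mid\beta')}\,d\theta=\exp\{5(\beta-\beta')^\top M(\beta-\beta')\}\le e^{CR_0}.
$$
Jensen's inequality over $\beta'\in B_0$ gives $\int p(\theta\mid\beta)^2/p(\theta)\,d\theta\le2e^{CR_0}$. By Cauchy–Schwarz, $|QF|\le H$ on $B_0$, where $H=e^{CR_0}\|F\|$.

Let $\bar F$ be $F$ truncated to $[-H,H]$, and put $\bar m=E\bar F$. Then $\mathcal E(\bar F)\le\mathcal E(F)$, and $|F-\bar F|\le|F-QF|$ on $B_0$. By (S3.9) and Lemma S3.3,
$$
E[(F-\bar m)^21_{B_0}]\le2\mathcal E(F)+2{\rm Var}\bar F\le8\mathcal E(F)+e^{CR_0-cR_1}\|F\|^2.\tag{S3.10}
$$

Put $W=\|\delta\|^2+R_0$ and $f=F-\bar m$. We have
$$
2f(\beta)f(\beta')\le f(\beta)^2\frac{W(\beta')}{W(\beta)}+f(\beta')^2\frac{W(\beta)}{W(\beta')}.
$$
By reversibility and (S3.9), it follows that $E[f^2(1-QW/W)]\le\langle f,(I-Q)f\rangle\le\mathcal E(F)$.

By Lemma S3.1, $1-QW/W$ is at least $\gamma_0/10$ off $B_0$, and at least $-2$ everywhere. Together with (S3.10) and $R_0=o(R_1)$, this gives
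$$
\|F\|^2\le Ef^2\le C\mathcal E(F)+CE[f^21_{B_0}]\le C\mathcal E(F)+o(1)\|F\|^2.
$$
All bounds are uniform in $F$ and in $\sigma\ge\sigma_0$, which proves the theorem. $\square$

## S4 Proof of Theorem 2.1

We return to the original scale and to random $\sigma^2$. Put
$$
t=1/\sigma,\qquad N=n+2a',\qquad V={\rm Diag}(v_k),\qquad S=y^\top(I+XVX^\top)^{-1}y+2b'.
$$
The rescaled error of Section S3 is now $\delta=t(\beta-\beta^0)$. Statements about the data hold with probability tending to one.

Given $\lambda$, the density of $t$ is proportional to $t^{N-1}e^{-t^2S/2}$, so $t^2S\sim\chi_N^2$. The variable $S$ is at least the least-squares residual sum of squares, which exceeds $(1-\gamma)n/2$. With $t_0^2=4/(1-\gamma)$, it follows that
$$
\sup_\lambda P(t>t_0\mid\lambda)=o(1).\tag{S4.1}
$$
We apply Section S3 with $\sigma_0=1/t_0$.

We also have $\|G\|\to(1+\sqrt\gamma)^2>1$ (Geman, 1980). Thus, for each fixed $d_0>0$, Proposition 3.1 applies uniformly over $d_0\le d<1/\|G\|$.

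### S4.1 The upper bound

First condition on a value $t\le t_0$. For bounded $f(\lambda)$, let $F=E[f\mid\beta]$ and $f_k=E[f\mid\lambda_{-k}]$. The Efron–Stein inequality gives $E{\rm Var}(f\mid\beta)\le\sum_kE(f-f_k)^2$. Since $E[f_k\mid\beta]$ depends only on $\beta_{-k}$, we also have $\mathcal E(F)\le\sum_kE(f-f_k)^2$. By Theorem 3.1,
$$
{\rm Var}(f\mid t)\le C\sum_kE[{\rm Var}(f\mid\lambda_{-k},t)\mid t].\tag{S4.2}
$$

Let $\Sigma_k=I+\sum_{j\ne k}v_jX_jX_j^\top$. Given $(\lambda_{-k},t)$, the pair $(\lambda_k,t\beta_k)$ follows the scalar posterior with
$$
s=(X_k^\top\Sigma_k^{-1}X_k)^{-1}\in[1,1/\gamma_0],\qquad x=stX_k^\top\Sigma_k^{-1}y.
$$
By the Sherman–Morrison formula, $t^2S$ equals $-2ar$ plus a function of $(\lambda_{-k},t)$, in the notation of Section S1. Lemma S1.1(ii) and $E[b^2\mid x]\ge E[r\mid x]$ give
$$
{\rm Var}(t^2S\mid\lambda_{-k},t)\le CL^2\min\{1,E[t^2\beta_k^2\mid\lambda_{-k},t]\}.
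$$
Use the first bound in the minimum when $\beta_k^0\ne0$, and the second otherwise. By (S4.2) and (S3.2),
$$
\sup_{t\le t_0}{\rm Var}(t^2S\mid t)\le CL^2R_0=o(n).\tag{S4.3}
$$

Consequently, the marginal density of $t$ satisfies
$$
-(\log p(t))''=\frac{N-1}{t^2}+E[S\mid t]-t^2{\rm Var}(S\mid t)\ge\frac n{2t^2},\qquad0<t\le t_0.
$$
Let $g(t)=E[f\mid t]$ and $\bar m=E[f\mid t\le t_0]$. Then $tg'(t)=-{\rm Cov}(f,t^2S\mid t)$. The Brascamp–Lieb inequality on $(0,t_0]$ and (S4.3) give
$$
E[(g-\bar m)^21(t\le t_0)]\le o(1)E[{\rm Var}(f\mid t)1(t\le t_0)].
$$
By (S4.1),
$$
{\rm Var}f\le2E[(f-\bar m)^21(t\le t_0)]\le3E[{\rm Var}(f\mid t)1(t\le t_0)].
$$
Proposition 3.1(i) and Theorem 3.1 now yield
$$
T_0\le C/\tau,\qquad T_d\le CL^{5/2}\tau^{-\rho(d)}\quad(d\ge d_0).\tag{S4.4}
$$

### S4.2 The lower bound

We find a coordinate with ${\rm Var}(I_k)=\tau^{o(1)}$. If $\beta_k^0=0$, the rescaled variable $h_k$ is
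$$
h_k=tX_k^\top\varepsilon-Z_k,\qquad Z_k=X_k^\top X_{-k}\delta_{-k}.
$$

*Step 1: $t$ tends to one in posterior probability.* We have
$$
t^2(S-2b')=\min_z\{\|ty-Xz\|^2+z^\top V^{-1}z\},
$$
and the minimizer is $E[t\beta\mid\lambda,t]$. Dropping the penalty at the minimizer gives a lower bound. Taking $z=t\beta$ on the support of $\beta^0$, and zero elsewhere, gives an upper bound. Thus
$$
-2\|E[\delta\mid\lambda,t]\|\le t\sqrt{S-2b'}-t\|\varepsilon\|\le2\|\delta\|+\Big(\sum_{k:\beta_k^0\ne0}t^2\beta_k^2/v_k\Big)^{1/2}.
$$
By (S3.2) and (S2.4), both outer terms have conditional second moment $O(R_0)=o(n)$ for $t\le t_0$. Since $t^2S\sim\chi_N^2$ and $\|\varepsilon\|^2/n\to1$, the claim follows from (S4.1).

*Step 2: $Z_k$ is bounded.* Fix $k$ with $\beta_k^0=0$. Let $E^{(k)}$ denote the posterior expectation over $(t,\beta_{-k})$ in the model without column $k$. That posterior does not depend on $X_k$. The actual posterior of $(t,\beta_{-k})$ is obtained by reweighting it by $w_1(h_k)$, and $1/2\le w_1(h)\le e^{h^2/2}$.

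Let $\mathcal O_k=\{t\le t_0,\ \|X_{-k}\delta_{-k}\|^2\le4R_1\}$. Then
$$
P(|Z_k|>1,\mathcal O_k)\le2e^{t_0^2(X_k^\top\varepsilon)^2}E^{(k)}[e^{Z_k^2}1(|Z_k|>1,\mathcal O_k)].
$$
By (S3.1), the factor before $E^{(k)}$ is at most a power of $p$.

The even moments of a coordinate of $\sqrt nX_k$ are at most those of a standard normal variable. On $\mathcal O_k$, the mean of $e^{nZ_k^2/(16R_1)}$ over $X_k$ is therefore at most $\sqrt2$. By Fubini's theorem, the mean of the $E^{(k)}$ factor over $X_k$ is at most $\sqrt2e^{1-n/(16R_1)}$, which is smaller than every power of $p$.

Apply Markov's inequality and a union bound over $k$. Since (S3.2) and (S4.1) give $\max_kP(\mathcal O_k^c)=o(1)$, we obtain
$$
\max_{k:\beta_k^0=0}P(|Z_k|>1)=o(1).
$$

*Step 3: some coordinate is at the boundary.* Fix a small $\omega>0$. Let $\tilde X_k$ be the unnormalized Gaussian columns. The variables $N_k=\tilde X_k^\top\varepsilon/\|\varepsilon\|$ are independent standard normal variables, and $X_k^\top\varepsilon=(1+o(1))N_k$ uniformly in $k$. Moreover,
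$$
P\{1-\omega/2\le N_k^2/(2L)\le1\}=p^{-u(1-\omega/2)+o(1)}.
$$
Since $u\le1$, this event occurs for some $k$ with $\beta_k^0=0$, with probability tending to one.

For that $k$, Steps 1 and 2 show that $|h_k^2/(2L)-1|\le\omega$ with posterior probability at least $1/2$. On this event, Lemma S1.1(i) gives each value of $I_k$ a probability of at least $c\tau^\omega/L$, conditionally on $(t,\beta_{-k})$. Hence ${\rm Var}(I_k)\ge c\tau^\omega/L$, and Proposition 3.1(ii) yields
$$
T_d\ge cL^{-5/2}\tau^{-\rho(d)+\omega}\qquad(d\ge d_0).\tag{S4.5}
$$

Since $\omega$ is arbitrary, (S4.4) and (S4.5) prove the asserted convergence uniformly over $d\ge d_0$. For $d<d_0$, Proposition 2.1 gives $T_{d_0}\le T_d\le T_0$, and $\rho(d_0)\to1$ as $d_0\to0$. This extends the convergence to all $d$. Finally, $\rho\{(1+\sqrt\gamma)^{-2}\}=\sqrt\gamma/(2+\sqrt\gamma)$. $\square$
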